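\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rO}{\mathsf{O}}
\newcommand{\rK}{\mathsf{K}}
\newcommand{\rX}{\mathsf{X}}

\begin{document}

\title{Byzantine-Resilient Consensus of Oscillators Without a Common Clock: The Exact Threshold $3f+1$ for Lipschitz Diffusive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents with coupled, neutrally stable dynamics can reach consensus under $f$-local Byzantine attacks on every $(2f+1)$-robust digraph by trimming coordinates in a rotating frame. This frame requires a common clock, and we determine what the clock is worth. We consider fully distributed, globally Lipschitz protocols that use relative states and whose controller states vanish at consensus. The controllers may have any order, exchange their states, and use private periodic clocks. The only safety requirement is a network-independent affine bound on the final amplitude. If the dynamics have an oscillatory mode and the clocks are not aligned, then such a protocol exists for all $r$-robust digraphs if and only if $r\ge 3f+1$, in every dimension. With a common clock, or for integrators, the threshold is $2f+1$. The lower bound follows by showing that resilience itself lets the attacker operate normal agents as switches and memories. The upper bound is attained by a static angular-median rule, which also yields event-triggered consensus of Euler-Lagrange systems without time stamps.
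\end{abstract}

\section{Introduction}

Many coordination tasks of multi-agent systems (MASs) require agreement on a motion rather than on a point. Examples are oscillators that must lock onto one waveform and manipulators that must follow one periodic path. When some agents are Byzantine, the normal agents have to agree although a few of their neighbors send arbitrary data. The basic design question is how much redundancy the network needs, and the usual measure of redundancy is graph robustness.

Two approaches are well established for integrator agents with at most $f$ Byzantine in-neighbors each. Mean-Subsequence Reduced (MSR) algorithms discard extreme scalar values and succeed on $(2f+1)$-robust digraphs \cite{LZKS}. Resilient vector consensus algorithms keep the agents in the convex hull of the normal states in $\R^n$ \cite{Vaidya,Abbas,Yan}, and the one in \cite{Yan} succeeds on $((n+1)f+1)$-robust digraphs. A dependence on $n$ is forced by the convex-hull requirement \cite{VG}. Weaker safety requirements have therefore been studied, mainly on complete networks \cite{XV,Cambus,MS}. If one asks only that the limit be comparable in size to the initial states, then coordinatewise MSR shows that $2f+1$ suffices for every $n$.

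Now let the free motion be $\dot\eta=S\eta$, so that the coordinates are coupled. LeBlanc and Koutsoukos \cite{LK} extended MSR to weakly stable linear agents. Fu, Wen, Zhao, Zheng and Li \cite{Fu} treated networked Euler-Lagrange (EL) systems with event-triggered (ET) communication. Their algorithm trims the coordinates of the auxiliary variable $e^{-St}\eta$, and so retains the condition $2f+1$ despite the state coupling.

The same change of variables appears in the fault-free theory \cite{SS}, but there it is only a tool of analysis. Linear averaging commutes with $e^{St}$, so the protocol is time invariant, and neutrally stable agents synchronize on the same graphs as integrators \cite{SS,Tuna}. Trimming does not commute with $e^{St}$. The agents in \cite{Fu} must actually compute the rotating frame, and must share the value of $t$ in order to compute the same one. This moves part of the security problem to the clock. It is natural to ask whether a better filter or a dynamic controller could remove the clock at no cost.

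We show that it cannot, for fully distributed Lipschitz protocols that use relative states, let their controller states decay, and obey a network-independent affine bound on the final amplitude. The contributions are as follows. First, for every $S\neq0$ of the type considered in \cite{Fu}, no such protocol works on all $3f$-robust digraphs without aligned clocks. This holds even if there are only $f$ Byzantine agents in the whole network. No trimming structure, symmetry or invariant set is assumed. The proof derives invariant half-spaces from the amplitude bound and shows that they are incompatible with rotation. To our knowledge, this is the first result in which oscillatory dynamics provably raise the robustness needed for consensus. Second, a static time-invariant rule works on all $(3f+1)$-robust digraphs. Within this class the common clock is thus worth exactly $f$ units of robustness, whatever the dimension and the frequencies. Third, the threshold extends to stabilizable, neutrally stable linear agents with an oscillatory mode, and the rule gives an ET algorithm for EL systems that needs no time stamps.

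\emph{Notations}: $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\conv$ is the convex hull. A signal $z$ is said to converge to a signal $\rho$ if $z(t)-\rho(t)\to0$.

\section{Preliminaries and Problem Statement}

\subsection{Graph Theory}

The network is a fixed digraph on a set $\mathcal V$ of $N\ge2$ agents. The in-neighbor set of agent $i$ is $\mathcal N_i$.

\begin{definition}[\cite{LZKS}]
A set $\mathcal U\subset\mathcal V$ is \emph{$r$-reachable} if $|\mathcal N_i\setminus\mathcal U|\ge r$ for some $i\in\mathcal U$. The digraph is \emph{$r$-robust} if, of any two nonempty disjoint subsets of $\mathcal V$, at least one is $r$-reachable.
\end{definition}

\subsection{Oscillators and Euler-Lagrange Systems}

The agents to be synchronized are
\begin{equation}\label{agent}
\dot\eta_i=S\eta_i+u_i,\qquad \eta_i\in\R^n.
\end{equation}
As in \cite{Fu}, $S$ is semisimple with all eigenvalues on the imaginary axis. After a fixed change of coordinates, $S$ is skew-symmetric and block diagonal, and we assume this throughout. Then $\R^n$ splits into \emph{modes}: planes that $e^{St}$ rotates, and lines that it fixes. There is an oscillatory mode exactly when $S\ne0$.

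In an EL network, \eqref{agent} is an observer that generates a reference $P\eta_i$, where $P$ is a fixed invertible matrix, for the plant
\begin{equation}\label{EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .
\end{equation}
We make the standard assumptions. The coefficients are smooth, $M_i$ is symmetric and uniformly positive definite, and $\dot M_i-2C_i$ is skew-symmetric. Moreover, $M_ix+C_iy+g_i=Y_i(q_i,\dot q_i,x,y)p_i$ with a known smooth $Y_i$ and an unknown constant vector $p_i$.

\subsection{Attack Model}

Fix $f\ge1$. The normal agents form a set $\mH$, and the others are Byzantine. A Byzantine agent replaces its state by arbitrary piecewise continuous signals, which may differ between receivers. The attack is \emph{$f$-local} if every normal agent has at most $f$ Byzantine in-neighbors. It is \emph{$f$-total} if there are at most $f$ Byzantine agents.

\subsection{Problem Formulation}

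A normal agent may carry a controller state $\xi_i\in\R^\nu$, which it shows to its out-neighbors. It may also carry a private free-running clock $\phi_i$ on a torus $\mathbb T$. If its in-neighbors are $j_1,\dots,j_d$, listed in an arbitrary fixed order, then it runs
\begin{equation}\label{protocol}
(u_i,\dot\xi_i)=\Pi_d\big(\phi_i,\xi_i,(\eta_{j_k}-\eta_i,\xi_{j_k})_{k=1}^d\big),\quad \dot\phi_i=\Omega .
\end{equation}
A \emph{protocol} is a choice of $\nu\ge0$, $\mathbb T$, $\Omega$ and the maps $\Pi_d$. Each $\Pi_d$ is continuous, and is globally Lipschitz in the arguments other than $\phi_i$, uniformly in $\phi_i$. The protocol may depend on $S$, $f$ and $r$. It is fully distributed, in that it uses no further information about the network.

\begin{definition}\label{def}
A protocol is \emph{$r$-resilient} if there is a constant $\Gamma\ge1$ with the following property. For every $r$-robust digraph, every $f$-local attack, all initial clock phases, and all initial states with $\|\xi_i(0)\|\le1$, there is $w\in\R^n$ such that
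\begin{gather}
\eta_i(t)-e^{St}w\to0,\quad \xi_i(t)\to0\qquad(i\in\mH),\label{agree}\\
\|w\|\le\Gamma\big(1+\max\nolimits_{i\in\mH}\|\eta_i(0)\|\big).\label{safe}
\end{gather}
It is \emph{$r$-resilient with a common clock} if this is required only when the initial phases are all equal.
\end{definition}

\begin{problem}
Find the least $r$ for which an $r$-resilient protocol exists.
\end{problem}

\begin{remark}
Condition \eqref{safe} concerns only the limit, and it is implied by convex-hull, box and relaxed-ball safety. The use of relative states and the condition $\xi_i\to0$ together are what we call \emph{diffusive}: nothing but the common motion remains at consensus. The continuous-communication form of the observer in \cite{Fu} is a protocol with $\nu=0$, whose clock generates $e^{St}$.
\end{remark}

\section{Main Results}

We first design a rule that needs no clock. We then construct attacks against an arbitrary protocol, and finally combine the two.

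\subsection{Design of Resilient Consensus Algorithm}

We use two filters. For scalars $y_1,\dots,y_{f+1}$, let $\psi_1(y)$ be the point of $[\min_jy_j,\max_jy_j]$ nearest to $0$.

For $y_1,\dots,y_{2f+1}\in\R^2$, let $\delta(y)$ be the distance from $0$ to $\conv\{y_j\}$. If $\delta(y)=0$, set $\psi_2(y)=0$. Otherwise the points lie in an open half-plane bounded by a line through $0$, and can be ordered by polar angle. Let $e(y)$ be the unit vector at the median angle, and set
\[
\psi_2(y)=\delta(y)e(y).
\]
This \emph{angular median} does not depend on the choice of half-plane, and it commutes with rotations.

Let $k_1=f+1$ and $k_2=2f+1$, and fix a gain $\mu>0$. For $l=1,2$ and $y_1,\dots,y_d\in\R^l$, define
\begin{equation}\label{U}
U_l(y)=\mu\binom{d}{k_l}^{-1}\sum_{|T|=k_l}\psi_l\big((y_j)_{j\in T}\big),
\end{equation}
where $T$ runs over subsets of $\{1,\dots,d\}$. Set $U_l=0$ if $d<k_l$.

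\begin{algorithm}[!t]
\caption{Angular-Median Rule for Normal Agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Split each $\eta_j-\eta_i$, $j\in\mathcal N_i$, into the modes of $S$.
\STATE Apply $U_2$ on each plane and $U_1$ on each line.
\STATE Assemble the results into $u_i$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} is static and time invariant. It evaluates $\binom{|\mathcal N_i|}{2f+1}$ filters per plane, which costs more than trimming but is linear in $n$. For planar integrators in discrete time, the sufficiency of $3f+1$ is known \cite{Yan}. What is needed here is a rule that is also Lipschitz and commutes with rotations.
\end{remark}

The proofs of all lemmas are given in the Appendix.

\begin{lemma}\label{filter}
Each filter $\psi\in\{\psi_1,\psi_2\}$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\psi(y)-\psi(y')\|\le5\max_j\|y_j-y_j'\|$.
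\item[(b)] $\psi(y)\in\conv(\{0\}\cup\{y_j:j\notin F\})$ whenever $|F|\le f$.
\item[(c)] If $\|\theta\|=1$, and $\ip{\theta}{y_j}\ge\gamma>0$ and $\|y_j\|\le D$ for all $j$, then $\ip{\theta}{\psi(y)}\ge\gamma^2/D$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{contract}
Consider a $(k_l+f)$-robust digraph under an $f$-local attack. Suppose that the normal agents obey
\[
\dot w_i=U_l\big((w_j-w_i)_{j\in\mathcal N_i}\big)+\zeta_i(t),\qquad w_i\in\R^l,
\]
where $\|\zeta_i(t)\|\le\zeta(t)$ and $\zeta$ is nonincreasing. Let $D(t)$ be the diameter of the set of normal states. Then $w_i(t)$ is within $\int_0^t\zeta$ of $\conv\{w_j(0):j\in\mH\}$, and $\|\dot w_i\|\le\mu D+\zeta$. Moreover,
\begin{align*}
D(t+s)&\le D(t)+K\zeta(t)\qquad(0\le s\le N),\\
D(t+N)&\le(1-\kappa)D(t)+K\zeta(t),
\end{align*}
where $\kappa\in(0,1)$ and $K$ depend only on $N$ and $\mu$.
\end{lemma}

\subsection{Construction of Attacks}\label{attacks}

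Throughout this subsection, suppose that a $3f$-resilient protocol with constant $\Gamma$ is given. Consider an agent whose in-neighbors form three groups of size $f$. If two groups agree, the agent must follow them, since the third may be Byzantine. A Byzantine group can therefore choose which of two normal groups is followed. We build memories from this switch and use them to repeat any move that takes an agent outward.

Write $z=(\eta,\xi)$ and $\rho_a(t)=(e^{St}a,0)$. We use two elementary facts.
\begin{itemize}
\item \emph{Translation:} adding $\rho_a$ to all states and attack signals maps solutions to solutions.
\item \emph{Recurrence:} by compactness, there are $t_k\to\infty$ with $e^{St_k}\to I$ and $\Omega t_k\to0$ in $\mathbb T$.
\end{itemize}

A \emph{gate} is an agent with $3f$ ports, divided into three groups of $f$. All ports of a group receive the same signal, so a gate has three inputs. A \emph{relay} is an agent with $6f$ ports that all receive one input. Gates and relays are called \emph{cells}. Let $L$ be a Lipschitz constant of their vector fields with respect to the largest of the norms of the state and the inputs.

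A \emph{circuit} is a finite set of cells in which the input of each relay, and two inputs of each gate, are wired to the states of other cells. The remaining input of each gate is \emph{free} and is set by the attacker. The attacker may let a free input copy a wired one. The closed loop is then still globally Lipschitz, so its solution exists for all time and defines an admissible signal.

\begin{lemma}\label{realize}
Suppose that some relay lies on every directed cycle of a circuit. For all free inputs, clock phases and initial states with $\|\xi_v(0)\|\le1$, the cells $v$ converge to a common $\rho_w$, and
\[
\|w-a\|\le\Gamma\big(1+\max\nolimits_v\|\eta_v(0)-a\|\big)\quad\text{for all }a\in\R^n.
\]
\end{lemma}

A \emph{register} consists of a gate and a relay. The input of the relay is wired to the gate, and input 1 of the gate is wired to the relay. Input 2 is the wired \emph{data input}, and input 3 is free. The \emph{output} is the state of the relay. The register \emph{holds} when input 3 copies input 1, and \emph{writes} when it copies input 2. The distance of a register from a state is the larger of the distances of its two cells.

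\begin{lemma}\label{cells}
The following statements hold for all clock phases and all signals at the inputs not mentioned.
\begin{enumerate}
\item[(a)] If the input of a relay, or two inputs of a gate, equal $\rho_a$, then $\rho_a$ is a solution for that cell.
\item[(b)] Over a time $s$, the distance of a holding register from $\rho_a$ grows at most by the factor $e^{Ls}$. If this distance is at most $1$ at some time and the register holds from then on, then it converges to some $\rho_m$ with $\|m-a\|\le2\Gamma$.
\item[(c)] Consider a finite chain of cells that start with $\xi=0$. Let the first receive $\rho_a$, and each later one the state of its predecessor, at its only input if it is a relay and at two inputs if it is a gate. Then all these cells converge to $\rho_a$.
\end{enumerate}
\end{lemma}

A \emph{block} consists of three registers $\rA,\rB,\rO$ and a gate $\rX$. Input 1 of $\rX$ is wired to the output of $\rA$, and either input 2 or input 3 is wired to the output of $\rB$. The data input of $\rO$ is wired to $\rX$.

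\begin{definition}
Start $\rA,\rX,\rO$ at $(a,0)$ and $\rB$ at $(b,0)$, and let $\rA$ and $\rB$ hold forever. We write $(a,b)\vdash m$ if $\rO$ converges to $\rho_m$ for some choice of the wiring of $\rB$, the clock phases, and the free inputs of $\rX$ and $\rO$.
\end{definition}

Here the outputs of $\rA$ and $\rB$ are $\rho_a$ and $\rho_b$, whatever their data inputs are. If $(a,b)\vdash m$, then for $x\in\R^n$ and $s\ge0$,
\begin{equation}\label{sym}
(a+x,b+x)\vdash m+x,\quad (e^{-Ss}a,e^{-Ss}b)\vdash e^{-Ss}m.
\end{equation}
The first relation is translation. For the second, set the clocks back by $\Omega s$. For a time $s$, let $\rO$ hold and let the free input of $\rX$ copy input 1. By Lemma~\ref{cells}(a), the block is then in the original initial state, and the original attack can be run.

Fix $R>0$. A state of a circuit is \emph{idle} if every cell has $\xi=0$ and $\|\eta\|\le R$, and has the same state as one of the cells wired to its inputs.

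\begin{definition}
A point $a$ is \emph{attainable} if for every $\varepsilon>0$ there are a circuit, an idle initial state, clock phases and free inputs under which some register is within $\varepsilon$ of $(a,0)$ at some time $T$. No condition is placed on the cycles of the circuit. The set of attainable points is $\At_R$.
\end{definition}

The set $\At_R$ contains the ball of radius $R$ about $0$, as a register wired to its own output shows. Also, $T$ may be replaced by any $T+s$ with $s\ge0$. To do so, rotate the initial state by $e^{-Ss}$ and set the clocks back by $\Omega s$. Then let each gate copy, for a time $s$, a wired input that agrees with its own state.

The next two lemmas show that moves can be composed, and that any attainable point can be imposed, up to rotation and a bounded error, as the limit of a $3f$-robust network.

\begin{lemma}\label{compose}
If $a,b\in\At_R$ and $(a,b)\vdash m$, then $m\in\At_R$.
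\end{lemma}

\begin{lemma}\label{hijack}
Every $a\in\At_R$ satisfies $\|a\|\le\Gamma(R+3)$.
\end{lemma}

Call a unit vector $\theta$ \emph{safe} if
\[
(a,b)\vdash m\ \Longrightarrow\ \ip{\theta}{m}\le\max\{\ip{\theta}{a},\ip{\theta}{b}\}.
\]
The set $\Theta$ of safe vectors is closed. By \eqref{sym}, it is invariant under $e^{Ss}$ for $s\ge0$. The key step is that the coarse bound \eqref{safe} forces many of these exact inequalities.

\begin{lemma}\label{span}
If $\ip{\theta}{x}\le0$ for all $\theta\in\Theta$, then $x=0$.
\end{lemma}

\subsection{Analysis of Resilient Consensus}

\begin{theorem}\label{main}
Let $f\ge1$ and let $S$ be skew-symmetric. For Lipschitz protocols of the form \eqref{protocol}, with resilience as in Definition~\ref{def}, the following hold.
\begin{enumerate}
\item If $S\ne0$, then an $r$-resilient protocol exists if and only if $r\ge3f+1$. Algorithm~\ref{alg} is one. It converges exponentially, and in each mode $w$ lies in the convex hull of the normal initial states.
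\item A protocol that is $r$-resilient with a common clock exists if and only if $r\ge2f+1$. If $S=0$, the same threshold holds without a clock.
\end{enumerate}
Both lower bounds remain true if only $f$-total attacks are allowed.
\end{theorem}

Part 2 is essentially known \cite{LZKS,LK,Fu}. We prove it so that the two thresholds are compared in one model.

\begin{IEEEproof}
\emph{Sufficiency in part 1.} Algorithm~\ref{alg} is Lipschitz by Lemma~\ref{filter}(a), and it commutes with $e^{St}$. Hence each mode of $w_i=e^{-St}\eta_i$ satisfies the equation of Lemma~\ref{contract} with $\zeta=0$. Thus $D$ and $\dot w_i$ decay exponentially, and the $w_i$ converge to a common $w$ with the stated hull property. This gives \eqref{safe} with $\Gamma=\sqrt n$. The agents never compute $w_i$.

\emph{Necessity in part 1.} An $r$-resilient protocol with $r\le3f$ is $3f$-resilient, so suppose that we have one and use Section~\ref{attacks}. Let $\omega=\|S\|>0$ be the largest frequency, and let $E=\ker(S^2+\omega^2I)$. We claim that
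\begin{equation}\label{perp}
v\in E,\ \ (0,v)\vdash m,\ \ \vartheta\in\Theta,\ \ \vartheta\perp v\ \Longrightarrow\ \vartheta\perp m.
\end{equation}
The orthogonal matrix $Q=e^{S\pi/\omega}$ equals $-I$ on $E$. Its fixed space is $\ker S$, because $\omega$ is the largest frequency. Let $m_0$ be the orthogonal projection of $m$ onto $\ker S$. If $\vartheta$ is safe and orthogonal to $v$, then so is $Q^k\vartheta$. Therefore
\[
x_k:=\ip{Q^k\vartheta}{m}\le0\qquad(k\ge0).
\]
The Ces\`aro mean of $(x_k)$ is $\ip{\vartheta}{m_0}$, so $\ip{\vartheta}{m_0}\le0$.

Now take any $\vartheta'\in\Theta$. The function $s\mapsto\ip{e^{Ss}\vartheta'}{v}$ takes opposite values at $0$ and $\pi/\omega$, so it has a zero. Since $e^{Ss}$ fixes $m_0$, we obtain $\ip{\vartheta'}{m_0}\le0$. Lemma~\ref{span} gives $m_0=0$.

Thus $(x_k)$ is bounded and nonpositive with mean zero, and so $(x_k^2)$ has mean zero. Write $x_k=\sum_jc_j\lambda_j^k$ with distinct $\lambda_j$ of modulus one. The mean of $(x_k^2)$ is $\sum_j|c_j|^2$. Hence $x_0=0$, which proves \eqref{perp}.

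By Lemma~\ref{span}, some $\theta\in\Theta$ has a nonzero projection $\theta_E$ onto $E$. Fix $\ell$ with $\ell\|\theta_E\|>2\Gamma$, and put
\[
b=\ell\,S\theta_E/\|S\theta_E\|,\qquad c=e^{S\varepsilon}b .
\]
Then $b,c\in E$, $\theta\perp b$, and $\ip{S\theta}{b}=\ell\omega\|\theta_E\|$.

Start $\rX$ and $\rO$ at zero with zero phases, and feed $\rX$ the inputs $(\rho_0,\rho_b,\rho_c)$ forever. Let $\rO$ write until a time $T$ and hold afterwards. For $\varepsilon=0$, Lemma~\ref{cells}(c) provides a $T$ at which $\rO$ is within $1/2$ of $\rho_b$. Fix this $T$. For all small $\varepsilon>0$, the distance at time $T$ is at most $1$. By Lemma~\ref{cells}(b), $\rO$ then converges to some $\rho_m$ with $\|m-b\|\le2\Gamma$.

This run has two explanations. Either $\rB$ supplies $\rho_b$ and the attacker supplies $\rho_c$, or the reverse. Hence both $(0,b)\vdash m$ and $(0,c)\vdash m$. Apply \eqref{perp} to $(b,\theta)$ and to $(c,e^{S\varepsilon}\theta)$ to get
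\[
\ip{\theta}{m}=\ip{e^{S\varepsilon}\theta}{m}=0.
\]
Since $\|e^{S\varepsilon}\theta-\theta-\varepsilon S\theta\|\le\varepsilon^2\omega^2/2$, it follows that
\[
0<\omega(\ell\|\theta_E\|-2\Gamma)\le\ip{S\theta}{m}\le\tfrac12\varepsilon\omega^2(\ell+2\Gamma).
\]
This is false for small $\varepsilon$. Resilience entered only through Lemma~\ref{realize}, whose networks contain exactly $f$ Byzantine agents.

\emph{Sufficiency in part 2.} Give the clock one angle for each plane, advancing at the frequency of that plane. Let $G(\phi)$ be the corresponding block rotation. Apply $U_1$ to each coordinate of the vectors $G(\phi_i)^T(\eta_j-\eta_i)$, and multiply the result by $G(\phi_i)$. With equal phases, each coordinate of $G(\phi_i)^T\eta_i$ satisfies Lemma~\ref{contract} with $l=1$, and we conclude as before. If $S=0$, then $G=I$.

\emph{Necessity in part 2.} Take two groups of $4f$ normal agents, and $f$ Byzantine agents that listen to all normal agents. Each normal agent listens to the rest of its group, to the Byzantine agents, and, on its last $f$ ports, to $f$ agents of the other group.

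A nonempty set that is not $2f$-reachable cannot lie within one group. It therefore contains a Byzantine agent or meets both groups. In either case it misses fewer than $2f$ agents of the first group. Any two such sets intersect, so the digraph is $2f$-robust.

Start the groups at $(a,0)$ and $(a',0)$, and let the Byzantine agents echo each receiver's own state. Each group then evolves exactly like $5f$ identical normal agents in a complete digraph on $6f$ agents, with the last $f$ ports Byzantine. That digraph is also $2f$-robust. By translation and \eqref{safe}, the two limits $w$ are within $\Gamma$ of $a$ and $a'$, respectively. They differ if $\|a-a'\|>2\Gamma$.
\end{IEEEproof}

\begin{remark}
For a single harmonic oscillator ($n=2$, $S\ne0$), the lower bound $3f+1$ survives if the right side of \eqref{safe} is replaced by $\beta(\max_i\|\eta_i(0)\|)$, for any finite nondecreasing $\beta$ independent of the network. Indeed, $2\Gamma$ becomes $\beta(1)$, and Lemma~\ref{hijack} bounds $\At_R$ by $\beta(R)+\beta(1)$. If $\Theta$ were empty, estimate \eqref{inside} for concentric balls of radii $R+k\delta$ would give $\At_R=\R^2$ for large $R$. So $\Theta$ is nonempty, hence is the whole circle, and Lemma~\ref{span} still holds.
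\end{remark}

Definition~\ref{def} also makes sense for agents $\dot x_i=Ax_i+Bu_i$, with $x$ and $A$ in place of $\eta$ and $S$.

\begin{corollary}
Suppose that $(A,B)$ is stabilizable, $e^{At}$ is bounded for $t\ge0$, and $A$ has a nonzero imaginary eigenvalue. Then an $r$-resilient protocol of the form \eqref{protocol} exists if and only if $r\ge3f+1$.
\end{corollary}

\begin{IEEEproof}
Choose coordinates $x=(\eta,x^s)$ in which $A=\operatorname{diag}(S,A_s)$, with $S\ne0$ skew-symmetric and $A_s$ Hurwitz. Regarding $(x^s,\xi)$ as the controller state turns an $r$-resilient protocol for $(A,B)$ into one for \eqref{agent}. This proves necessity.

For sufficiency we use the controller structure of \cite{SS}. Choose $K$ with $A+BK$ Hurwitz, and set
\[
u_i=K\xi_i,\qquad\dot\xi_i=(A+BK)\xi_i-(\bar u_i,0).
\]
Here $\bar u_i$ is the output of Algorithm~\ref{alg} on the $\eta$-components of $(x_j-x_i)-(\xi_j-\xi_i)$. Then $y_i=x_i-\xi_i$ obeys $\dot y_i=Ay_i+(\bar u_i,0)$. Theorem~\ref{main} applies to its $\eta$-component, and its other component decays. Finally, $\bar u_i\to0$ implies $\xi_i\to0$.
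\end{IEEEproof}

We now return to the EL network. Let $\hat\eta_j$ be the last value received from agent $j$, propagated from its arrival by $\dot{\hat\eta}_j=S\hat\eta_j$. Transmission is instantaneous, and messages carry no time stamp. Agent $i$ applies Algorithm~\ref{alg} to the vectors $\hat\eta_j-\eta_i$, and broadcasts $\eta_i$ whenever
\begin{equation}\label{trigger}
\|\hat\eta_i-\eta_i\|\ge\alpha_1(t+\sigma_i)^{-\alpha},\qquad\alpha_1>0,\ \alpha>1.
\end{equation}
The quantity $t+\sigma_i$ is the reading of its own timer, with an arbitrary offset $\sigma_i\ge1$. The plant is controlled by
\begin{equation}\label{track}
\begin{aligned}
v_i&=PS\eta_i-\mu_2(q_i-P\eta_i),\qquad s_i=\dot q_i-v_i,\\
\tau_i&=-\mu_3s_i+Y_i(q_i,\dot q_i,\dot v_i,v_i)\hat p_i,\qquad\dot{\hat p}_i=-Y_i^Ts_i,
\end{aligned}
\end{equation}
with $\mu_2,\mu_3>0$. The trigger and this adaptive law have the form used in \cite{Fu}; the law goes back to \cite{SL}.

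\begin{theorem}
Let the digraph be $(3f+1)$-robust and the attack $f$-local. Suppose that at $t=0$ each normal agent and its normal out-neighbors hold the same estimate $\hat\eta_i$, with error at most the threshold in \eqref{trigger}. Then $q_i$ and $\dot q_i$ are bounded, and there is a $w$ such that
\[
q_i-Pe^{St}w\to0,\qquad\dot q_i-PSe^{St}w\to0\qquad(i\in\mH).
\]
In each mode, $w$ is within $5\mu\alpha_1/(\alpha-1)$ of the convex hull of the normal states $\eta_i(0)$. The inter-event times of normal agents have a positive lower bound that does not depend on the attack signals.
\end{theorem}

\begin{IEEEproof}
Work on the maximal interval of existence. The constants below depend neither on its length nor on the attack signals. By Lemma~\ref{filter}(a), each mode of $e^{-St}\eta_i$ satisfies Lemma~\ref{contract} with $\zeta(t)=5\mu\alpha_1(1+t)^{-\alpha}$. Iterating the diameter bounds gives $D(t)\le K_1(1+t)^{-\alpha}$, and hence $\|u_i(t)\|\le K_2(1+t)^{-\alpha}$.

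After an event at $t_k$, the estimation error of agent $i$ is at most $K_2(1+t_k)^{-\alpha}(t-t_k)$. On $[t_k,t_k+1]$, its threshold is at least $\alpha_1(1+\sigma_i)^{-\alpha}(1+t_k)^{-\alpha}$. Therefore
\[
t_{k+1}-t_k\ge\min\{1,\ \alpha_1(1+\sigma_i)^{-\alpha}/K_2\},
\]
and the observer solution exists for all time. Since $u_i$ is integrable and $D\to0$, the vectors $e^{-St}\eta_i$ have a common limit $w$. Lemma~\ref{contract} gives its location.

The function $V_i=\frac12s_i^TM_is_i+\frac12\|\hat p_i-p_i\|^2$ satisfies $\dot V_i=-\mu_3\|s_i\|^2$. So $s_i$ and $\hat p_i$ are bounded, and $s_i$ is square integrable. The error $e_i=q_i-P\eta_i$ obeys $\dot e_i=-\mu_2e_i+s_i-Pu_i$. It follows in turn that $q_i$, $v_i$, $\dot q_i$, $\dot v_i$ and $\dot s_i$ are bounded. Barbalat's lemma gives $s_i\to0$. Hence $e_i\to0$ and $\dot q_i-PS\eta_i=s_i-\mu_2e_i\to0$.
\end{IEEEproof}

\section{An Illustrative Example}

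The attack is explicit for the observer in the case study of \cite{Fu}, taken with continuous communication. There $n=2$ and $f=1$, and a diagonal scaling turns $S$ into the generator of a rotation with frequency $3$. A gate moves toward the coordinatewise median of its inputs, computed in the frame given by its clock. When two inputs agree, the gate is a stable linear filter driven by them. So the conclusions of Lemma~\ref{cells} hold by inspection, with $1$ in place of $2\Gamma$.

Let $\rX$ receive $\rho_a$ and $\rho_b$, and let $m$ be a corner of the rectangle with diagonal $ab$ and sides parallel to the frame of $\rX$. If the attacker sends $\rho_m$, then the median is $m$. The clock offset fixes the orientation of the rectangle, so $(a,b)\vdash m$ for every $m$ on the circle with diameter $ab$. Choose $a$ and $b$ so that $0,a,m,b$ is a square. Then $\|m\|=\sqrt2\|a\|=\sqrt2\|b\|$.

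The constructions in Lemmas~\ref{compose} and \ref{hijack} now give, for each $k$, a $3$-robust digraph with one Byzantine agent and suitable clock offsets. Its normal agents start in the unit disc and agree on an oscillation of amplitude at least $2^{k/2}-1$. With aligned clocks, the amplitude could not exceed $\sqrt2$.

\section{Conclusion}

For fully distributed Lipschitz diffusive protocols with a network-independent affine amplitude bound, oscillators need robustness exactly $3f+1$ without a common clock and exactly $2f+1$ with one. These are thresholds for the class of all $r$-robust digraphs, and particular digraphs may need less. The lower bound does not cover discontinuous or event-triggered protocols. Nor does it cover protocols that use absolute states, identifiers or the network size, or that keep persistent controller states such as adjustable clocks or reputations. It would be useful to know which of these resources restore the threshold $2f+1$ together with the amplitude bound.

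\section*{Appendix}

\subsection{Proof of Lemma~\ref{filter}}

The claims for $\psi_1$ are immediate from its definition. Consider $\psi_2$.

(a) Let $h=\max_j\|y_j-y'_j\|$ and $\delta=\delta(y)$, so that $|\delta-\delta(y')|\le h$. If $\delta\le2h$, the two values have norms at most $2h$ and $3h$. If $\delta>2h$, let $v$ be the unit vector toward the nearest point of $\conv\{y_j\}$. All $y_j$ and $y'_j$ lie in the half-plane $\ip{v}{\cdot}>0$. Each polar angle changes by at most $\arcsin(h/\delta)\le\pi h/(2\delta)$, and so does the median angle. The difference of the values is at most $(\pi/2+1)h$.

(b) Assume $\delta>0$. At least $f+1$ angles are no larger than the median, and at least $f+1$ are no smaller. So the ray through $e(y)$ meets a segment $[y_j,y_k]$ with $j,k\notin F$. The point of intersection has norm at least $\delta$. Hence $\psi_2(y)\in\conv\{0,y_j,y_k\}$.

(c) We have $\delta\ge\gamma$, and $e(y)=y_j/\|y_j\|$ for some $j$. \hfill$\blacksquare$

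\subsection{Proof of Lemma~\ref{contract}}

By Lemma~\ref{filter}(b), for every unit vector $\theta$ the derivative of $\max_{i\in\mH}\ip{\theta}{w_i}$ is at most $\zeta$ almost everywhere. This gives the hull estimate. The same property gives the bound on $\dot w_i$.

For the contraction we adapt the two-set argument of \cite{LZKS}. First let $\zeta=0$, $t=0$ and $D=D(0)>0$. The normal hull is then nested, so a direction in which its width is below $D/2$ keeps this property. Let $\theta$ be any other unit vector, and let $[x_-,x_+]$ be the initial range of $\ip{\theta}{w_i}$. Put
\[
g_i=\frac{x_+-\ip{\theta}{w_i}}{D},\qquad g_i'=\frac{\ip{\theta}{w_i}-x_-}{D}.
\]
Both are nonnegative, and $g_i+g_i'\ge1/2$. Lemma~\ref{filter}(b) gives $\dot g_i\ge-\mu g_i$.

Suppose that $k_l$ normal in-neighbors of $i$ have $g_j\ge\gamma$ throughout a unit time interval, where $\gamma\le1$. Apply Lemma~\ref{filter}(c), with direction $-\theta$, to their term in \eqref{U}. Whenever $g_i\le\gamma/2$, this gives
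\[
\dot g_i\ge\mu(2^{-N}\gamma^2/4-g_i).
\]
So $g_i\ge c\gamma^2$ at the end of the interval, where $c=2^{-N-2}(1-e^{-\mu})$. The same statements hold for $g'$.

Set $\gamma_0=1/4$ and $\gamma_{k+1}=c(e^{-\mu}\gamma_k)^2$. The sets $\{i\in\mH:g_i(k)<\gamma_k\}$ and $\{i\in\mH:g'_i(k)<\gamma_k\}$ are disjoint, and neither grows with $k$. While both are nonempty, robustness gives a member of one of them with $k_l$ normal in-neighbors outside that set. This member leaves the set at the next step. So one of the sets is empty at time $N$, and the width in direction $\theta$ has dropped by at least $\gamma_ND$. Thus $D(N)\le(1-\gamma_N)D$.

For general $\zeta$, compare on $[t,t+N]$ with the unperturbed solution that has the same state at time $t$ and the same Byzantine signals. By Lemma~\ref{filter}(a) and Gronwall's inequality, the two differ by at most $Ne^{10\mu N}\zeta(t)$. \hfill$\blacksquare$

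\subsection{Proof of Lemma~\ref{realize}}

Replace each cell by $6f$ normal agents, its \emph{clones}, with the initial state and clock phase of the cell. Add $f$ Byzantine agents that listen to all normal agents. A clone of a relay listens to all clones of its input cell. A clone of a gate listens to $f$ clones for each wired input, chosen disjointly if the two inputs come from the same cell. On the free input it listens to the Byzantine agents, who send it the free signal. By uniqueness of solutions, all clones reproduce the trajectories of their cells.

It remains to show that this digraph is $3f$-robust. Let $\mathsf h$ be the relay on every cycle, and let $\mathsf g$ be its input cell. Deleting the wire into $\mathsf h$ leaves no cycle. So the cells can be ordered in such a way that each cell other than $\mathsf h$ has wired inputs only from earlier cells.

Let $\mathcal U$ be nonempty and not $3f$-reachable. Suppose that it contains neither a Byzantine agent nor a clone of $\mathsf h$. Then a member from the earliest cell represented in $\mathcal U$ has all of its at least $3f$ in-neighbors outside $\mathcal U$, a contradiction. So some member of $\mathcal U$ listens to all $6f$ clones of $\mathsf g$, and $\mathcal U$ misses fewer than $3f$ of them. Any two such sets intersect, which proves robustness. The lemma follows from Definition~\ref{def} and translation. \hfill$\blacksquare$

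\subsection{Proof of Lemma~\ref{cells}}

(a) Consider a circuit of one gate and one relay, with the relay wired to the gate and any two inputs of the gate wired to the relay. Start both at zero. Fix $(y,\xi')$ and feed the free input with $(\eta+y,\xi')$, where $z=(\eta,\xi)$ is the state of the gate. By Lemma~\ref{realize}, both cells converge to some $\rho_w$.

Let $\pi_0(\phi)$ be the value of $\Pi_{3f}$ when the agent's own controller state is $0$, the wired ports carry the pair $(0,0)$, and the free ports carry $(y,\xi')$. The error $e=z-\rho_w$ satisfies $e\to0$ and $\dot e-\pi_0(\phi(t))\to0$. Integrating over $[t_k,t_k+s]$ along recurrence times gives
\[
\int_0^s\pi_0(\phi(0)+\Omega\tau)\,d\tau=0\qquad(s\ge0).
\]
Hence $\pi_0(\phi(0))=0$. Since $\phi(0)$, $y$ and $\xi'$ are arbitrary, this is (a) for gates. The same argument applies to the relay.

(b) By (a), $(\rho_a,\rho_a)$ solves the equations of a holding register for every data signal. Gronwall's inequality, applied to two solutions with the same data signal, gives the growth bound. A holding register is also a two-cell circuit whose free input is input 2. Lemma~\ref{realize}, started at the given time, proves the second claim.

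(c) Produce the signal $\rho_a$ by a holding register started at $(a,0)$, and regard the remaining gate inputs as free. The relay of this register lies on every cycle, and it stays on $\rho_a$. Apply Lemma~\ref{realize}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{compose}}

Fix $\varepsilon>0$ and a block run that witnesses $(a,b)\vdash m$, with initial phases $\phi^*$. We choose tolerances backward in time.

\emph{Computing.} Record the free signals of $\rX$ and $\rO$ in this run. By recurrence, $\rO$ is within $\varepsilon/2$ of $(m,0)$ at some time $T_2$. Now start the states and phases of the block within $\delta_1$ of those of the witness. Let $\rA$ and $\rB$ hold, and replay the recorded signals. By Lemma~\ref{cells}(b), the outputs of $\rA$ and $\rB$ err by at most $\delta_1e^{LT_2}$ on $[0,T_2]$, whatever their data inputs are. By continuous dependence, we can fix $\delta_1>0$ so that $\rO$ is within $\varepsilon$ of $(m,0)$ at time $T_2$.

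\emph{Loading.} Start the block at zero with phases $\phi^*$, and feed $\rho_a$ and $\rho_b$ to the data inputs of $\rA$ and $\rB$. Let all three registers write, and let the free input of $\rX$ copy input 1. By Lemma~\ref{cells}(c), $\rA,\rX,\rO$ converge to $\rho_a$ and $\rB$ converges to $\rho_b$. At a suitable recurrence time $T_1$, all states and phases are within $\delta_1/2$ of the initial ones of the witness. There is $\delta_2>0$ such that they remain within $\delta_1$ if the data signals err by at most $\delta_2$ on $[0,T_1]$.

\emph{Assembling.} Take disjoint circuits that attain $a$ and $b$ with accuracy $\delta_2e^{-LT_1}$ at a common time $T$. Wire the data inputs of $\rA$ and $\rB$ to the outputs of the two attaining registers. Start the block at zero with phases $\phi^*-\Omega T$. The combined initial state is idle.

Until time $T$, keep the block at zero by Lemma~\ref{cells}(a). From then on, let the two attaining registers hold. By Lemma~\ref{cells}(b), their outputs are accurate enough for the loading stage. Run that stage and then the computing stage. At time $T+T_1+T_2$, the register $\rO$ is within $\varepsilon$ of $(m,0)$. \hfill$\blacksquare$

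\subsection{Proof of Lemma~\ref{hijack}}

A circuit with several registers need not give a robust digraph. We therefore unroll its cycles, in the spirit of the covering arguments of \cite{FLM}, and keep a single register that captures the result.

Let $\rK$ be a register that starts at zero with zero phases and writes the data $\rho_a$. It converges to $\rho_a$ by Lemma~\ref{cells}(c). So there are $T_1$ and $\delta>0$ such that any data within $\delta$ of $\rho_a$ on $[0,T_1]$ bring $\rK$ within $1$ of $\rho_a(T_1)$.

Take a circuit in which a register $\rO$ attains $a$ with accuracy $\delta e^{-LT_1}/2$ at time $T$, and let $\rO$ hold afterwards. Put $\bar T=T+T_1$. On $[T,\bar T]$, the output of $\rO$ is within $\delta/2$ of $\rho_a(t-T)$. Record the trajectories $z_v$ and all free signals on $[0,\bar T]$.

Form a new circuit from $\rK$ and copies $(v,k)$, $1\le k\le J$, of the cells $v$. Each copy has the initial state, phase and recorded free signal of its original. An input that was wired to $u$ is now wired to $(u,k-1)$ if $k>1$, and to the output of $\rK$ if $k=1$. The data input of $\rK$ is wired to the $J$-th copy of the relay of $\rO$. The relay of $\rK$ lies on every cycle.

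Start $\rK$ at zero with phases $-\Omega T$. Let it hold until $T$, write on $[T,\bar T]$, and hold forever after. After $\bar T$, let every other gate copy one of its wired inputs.

Put $\Delta_k=\max_v\|z_{(v,k)}-z_v\|$, where $z_{(v,0)}$ denotes the output of $\rK$. The cell vector fields vanish at zero, and the recorded signals are bounded. Gronwall's inequality in the maximum norm therefore bounds all states on $[0,\bar T]$ independently of $J$. So $\Delta_0\le\bar\Delta$ there, with $\bar\Delta$ independent of $J$. For $k\ge1$ we have $\Delta_k(t)\le L\int_0^t(\Delta_k+\Delta_{k-1})$, and hence $\Delta_k(t)\le Le^{L\bar T}\int_0^t\Delta_{k-1}$. By induction,
\[
\Delta_J(t)\le\bar\Delta\,(L\bar Te^{L\bar T})^J/J!\qquad(0\le t\le\bar T).
\]
For large $J$ this is below $\delta/2$. Since $\rK$ stays at zero until $T$, it is then within $1$ of $\rho_{a'}$ at time $\bar T$, where $a'=e^{-ST}a$.

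By Lemma~\ref{realize}, the new circuit converges to some $\rho_w$ with $\|w\|\le\Gamma(1+R)$. By Lemma~\ref{cells}(b), $\|w-a'\|\le2\Gamma$. Since $\|a'\|=\|a\|$, the lemma follows. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{span}}

Suppose that a unit vector $e$ satisfies $\ip{\theta}{e}\le0$ for all $\theta\in\Theta$. Put $\gamma=1/(4\Gamma)$. No unit vector in the compact cap $\{\theta:\ip{\theta}{e}\ge\gamma\}$ is safe. By translation, each of them admits a move $(a,b)\vdash0$ with $\ip{\theta}{a}<0$ and $\ip{\theta}{b}<0$. These inequalities are open in $\theta$. By compactness there are $\kappa,\ell>0$ such that every $\theta$ in the cap admits a move $(a,b)\vdash0$ with
\begin{equation}\label{pattern}
\ip{\theta}{a},\ \ip{\theta}{b}\le-\kappa,\qquad\|a\|,\ \|b\|\le\ell.
\end{equation}

Take $\delta=\kappa/2$ and $R>\max\{3,\,2(\ell^2+\kappa^2)/\kappa\}$. Let $B_k$ be the closed ball with center $k\delta e$ and radius $R_k=R-\gamma k\delta$. We know that $B_0\subset\At_R$. We show that $B_k\subset\At_R$ and $R_k\ge R/2$ imply $B_{k+1}\subset\At_R$.

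Let $x\in B_{k+1}\setminus B_k$. Write $x=k\delta e+\lambda\theta$ with $\|\theta\|=1$ and $\lambda>R_k$. Then
\[
\lambda-\delta\ip{\theta}{e}\le\|\lambda\theta-\delta e\|\le R_k-\gamma\delta.
\]
So $\theta$ lies in the cap and $\lambda\le R_k+\delta$. For the move in \eqref{pattern},
\begin{equation}\label{inside}
\begin{aligned}
\|\lambda\theta+a\|^2&\le(R_k+\delta)^2-2R_k\kappa+\ell^2\\
&=R_k^2-R_k\kappa+\kappa^2/4+\ell^2\le R_k^2,
\end{aligned}
\end{equation}
and likewise for $b$. Thus $x+a$ and $x+b$ lie in $B_k$. Since $(x+a,x+b)\vdash x$, Lemma~\ref{compose} gives $x\in\At_R$.

Let $k$ be the first index with $R_k<R/2$. Then $R_k>0$ and $B_k\subset\At_R$. The center of $B_k$ has norm
\[
k\delta>R/(2\gamma)=2\Gamma R>\Gamma(R+3),
\]
which contradicts Lemma~\ref{hijack}. \hfill$\blacksquare$

\end{document}
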